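\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\operatorname*{\mathbb{E}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\her}{\widehat{\er}}
\newcommand{\ter}{\widetilde{\er}}

\title{PeFLL Revisited: Generalization Guarantees\\ by Randomizing the Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the generalization theorem behind PeFLL, the personalized federated learning algorithm of Scott, Zakerinia and Lampert. It has three advantages over earlier arguments: 1) it is self-contained, and its only concentration estimate is Hoeffding's lemma; 2) it treats generalization within clients and across clients by one calculation, for all sample sizes; 3) it reaches the stated constants, and a smaller one in the within-client term, with no parameter grid, binomial sum or Stirling approximation.

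The main step is to regard the \emph{temperature} in Hoeffding's lemma as an extra coordinate of the model. Its prior is uniform on $[0,1]$, and its posterior is uniform on a short interval that contains the generalization gap. A single change of measure then produces the square-root bound.
\end{abstract}

\section{Introduction}

Personalized federated learning aims at a separate model for each client, including clients that join after training has ended. PeFLL~\citep{scott} achieves this by learning a map from datasets to models. Its central guarantee is a PAC-Bayesian bound on the loss of future clients, given $n$ training clients with $m$ examples each. The bound is Theorem~B.1 of that paper, and Theorem~3.2 there is its specialization to PeFLL.

Any proof has to account for two sources of error: only finitely many clients are observed, and each has only finitely many examples. At both levels, Hoeffding's lemma and a change of measure give a bound with a free temperature parameter. The difficulty is that this parameter must be fixed in advance, while its best value depends on the data. The original proof deals with this in two different ways. Within clients, it takes a union bound over $4mn$ temperatures, rounds the optimal one, and treats separately the case that it lies outside the grid. Across clients, it invokes the theorem of \citet{maurer}, whose proof reduces to Bernoulli variables and estimates a binomial sum by Stirling's formula.

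In this work, we replace both arguments by one lemma, in which the temperature has its own prior and posterior. \textbf{The only quantity left to estimate is the average of a quadratic function over an interval.} Applying the lemma twice proves \textbf{the theorem at full strength}: for arbitrary priors, arbitrary bounded losses and all $n,m\geq1$, uniformly over all meta-posteriors. Section~\ref{sec:method} explains the construction. Appendix~\ref{app:gen} contains the complete proof, which assumes no PAC-Bayesian theorem. The convergence of PeFLL's optimizer is a separate question that we do not study.

\section{Related Work}

\emph{PAC-Bayesian learning-to-learn} goes back to \citet{pentina}, who split the generalization gap at the expected loss of the training tasks. \citet{scott} observed that the within-client part can be bounded for all tuples of posteriors at once, which keeps the meta-level divergence out of it. We reuse both ideas. The extension by \citet{flexible} to learned priors retains the grid and the appeal to Maurer's theorem. Other multi-task bounds avoid the grid by carrying Maurer's estimate over to non-identically distributed data~\citep{guan,intrinsic,unbalanced}. Combining one of these with Maurer's theorem is the shortest derivation of the PeFLL bound from the literature that we know of. We compare with it in Section~\ref{sec:guarantees}.

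\emph{Single-task bounds} of square-root form are due to \citet{mcallester}. For $N$ examples, the version needed here has the denominator $2N$ and the logarithmic term $\log(2\sqrt N)$. \emph{Binomial estimates} give it for $N\geq8$~\citep{maurer}, and the remaining cases were checked by computation~\citep{germain}. \emph{Betting arguments} derive such bounds from the regret guarantee of an online algorithm~\citep{jang}. \emph{Tail integration} is short, but its logarithmic term is $\log(2N)$~\citep[Appendix~B]{audibert}, which is too large across clients. \emph{Gaussian integrals} also give short proofs, but with a denominator below $2N$~\citep{hellstrom,chugg}. One could trade this loss for a larger constant in the logarithm and then rebalance the failure probability between the two levels. Our argument needs neither repair.

\emph{The method of mixtures}, that is, integrating over the temperature, is classical~\citep{robbins} and has been used for PAC-Bayesian bounds before~\citep{balsubramani,chugg}. The nearest precedent for our lemma is in online learning, where \citet{koolen} place a joint prior on experts and learning rates and use its mass near the best learning rate. The principle is therefore not ours. Our contribution is the observation that, for bounded losses, a uniform prior and a uniform posterior already give Maurer's constant, and with it the whole PeFLL theorem.

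\section{Method}\label{sec:method}

We first fix the setting. A client is a pair $(D,S)$, where $D$ is a distribution over examples $z=(x,y)$ and $S$ consists of $m$ independent draws from $D$. The training clients $(D_i,S_i)$, with $S_i=(z^i_1,\dots,z^i_m)$ and $i=1,\dots,n$, are independent draws from an environment $\T$. A learning algorithm $A$ maps a dataset to a distribution over models, and the loss of such a distribution $Q$ is $\ell(z,Q)=\E_{f\sim Q}\ell(z,f)$. We compare the loss of $A$ on future clients with its training loss,
\begin{equation}\label{eq:risks}
\er(A)=\E_{(D,S)\sim\T}\ \E_{z\sim D}\ell(z,A(S)),
\qquad
\her(A)=\frac1{mn}\sum_{i=1}^n\sum_{j=1}^m\ell(z^i_j,A(S_i)).
\end{equation}
For a distribution $\Q$ over algorithms, $\er(\Q)$ and $\her(\Q)$ denote the averages over $A\sim\Q$.

At each of the two levels we meet the same problem. A parameter $w$ has a gap $G(w)$ between the expectation and the observed average of $N$ independent losses in $[0,1]$. Given a prior $\pi$, we want to bound $\gamma=\E_{w\sim\rho}G(w)$ for all posteriors $\rho$. We scale the temperature $t$ so that Hoeffding's lemma reads $\E e^{\varphi(w,t)}\leq1$ for $\varphi(w,t)=4NtG(w)-2Nt^2$. Then
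\begin{equation*}
\E_{w\sim\rho}\varphi(w,t)=2N\gamma^2-2N(t-\gamma)^2 .
\end{equation*}
The best temperature is thus $\gamma$ itself, and missing it by $1/\sqrt N$ costs only a constant. Writing $U_I$ for the uniform distribution on an interval $I$, we change measure from $\pi\times U_{[0,1]}$ to $\rho\times U_I$, where $I$ has length $1/\sqrt N$ and contains $\gamma$.

This construction has three useful features.

\textbf{1) The temperature may depend on the data.} The interval $I$ is part of the posterior, and the change of measure holds for every posterior. Nothing has to be discretized.

\textbf{2) The constant can be read off.} Narrowing $[0,1]$ to $I$ adds $\log\sqrt N$ to the divergence. Averaging $2N(t-\gamma)^2$ over $I$ adds at most $2/3<\log2$. The total is below $\log(2\sqrt N)$.

\textbf{3) Heterogeneous clients need no extra step.} Hoeffding's lemma is applied to each loss separately, so their distributions may differ.

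\subsection{Generalization Guarantees}\label{sec:guarantees}

In PeFLL, an embedding network $v$ and a hypernetwork $h$ with weights $\eta=(\eta_h,\eta_v)$ turn a dataset into a parameter vector $\theta(S,\eta)=h(v(S;\eta_v);\eta_h)$. Fix variances $\alpha_h,\alpha_v,\alpha_\theta>0$ and put
\begin{equation*}
A_\eta(S)=\Nc(\theta(S,\eta),\alpha_\theta\Id),
\qquad
\Q_\eta=\Nc(\eta_h,\alpha_h\Id)\times\Nc(\eta_v,\alpha_v\Id).
\end{equation*}
A draw $\bar\eta\sim\Q_\eta$ selects the algorithm $A_{\bar\eta}$. The following guarantee is an instance of the general Theorem~\ref{thm:general}, and both are proved in Appendix~\ref{app:gen}.

\begin{theorem}\label{thm:pefll}
Let the loss take values in $[0,1]$ and let $\delta\in(0,1)$. With probability at least $1-\delta$ over the training clients, every $\eta$ satisfies
\begin{align*}
\er(\Q_\eta)\leq\her(\Q_\eta)
&+\sqrt{\frac{\frac1{2\alpha_h}\|\eta_h\|^2+\frac1{2\alpha_v}\|\eta_v\|^2+\log\frac{4\sqrt n}{\delta}}{2n}}\\
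&+\E_{\bar\eta\sim\Q_\eta}\sqrt{\frac{\frac1{2\alpha_\theta}\sum_{i=1}^n\|\theta(S_i,\bar\eta)\|^2+\log\frac{4\sqrt{mn}}{\delta}}{2mn}} .
\end{align*}
\end{theorem}

\paragraph{Discussion}
Theorems~3.2 and~B.1 of \citet{scott} are our Theorems~\ref{thm:pefll} and~\ref{thm:general} with $\log\frac{4\sqrt{mn}}\delta$ replaced by the larger quantity $\log\frac{8mn}\delta+1$. They therefore follow at once. Their Theorem~3.2 denotes the Gaussian predictor by its mean and leaves the range of the loss implicit. We have written out both conventions as they are used in its proof.

\paragraph{Relation to previous work}
We claim a simpler proof and no new inequality, since the smaller logarithm can also be obtained from the multi-task bounds of \citet{unbalanced}. That derivation is brief to cite, but it inherits every step of Maurer's estimate. Table~\ref{tab:steps} lists what each route requires once its citations are unfolded. The longer routes do pass through a stronger intermediate statement, a bound on the binary relative entropy. The PeFLL theorem discards that extra strength through Pinsker's inequality, which is why it can be proved with less.

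\begin{table}[ht]
\centering\small
\begin{tabular}{p{.25\textwidth}p{.67\textwidth}}
\toprule
Route & Steps besides Markov's inequality, change of measure and the split into two levels\\
\midrule
\citet{scott} & Hoeffding's lemma; union bound over a grid; rounding; out-of-range case; Maurer's estimate; Pinsker's inequality\\[3pt]
Via \citet{unbalanced} & Comparison of a heterogeneous sum with a binomial; Maurer's estimate; Pinsker's inequality\\[3pt]
This work & Hoeffding's lemma; integral of $(t-\gamma)^2$ over an interval\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proofs. Maurer's estimate consists of a reduction to Bernoulli variables, an exact binomial sum, Stirling's formula with error term, a comparison with a Beta integral, and a numerical check for $N<8$.}\label{tab:steps}
\end{table}

\section{Conclusion}

We derived PeFLL's generalization theorem from two applications of one elementary lemma. Giving the temperature a prior and a posterior does the work of both the grid argument and Maurer's estimate, with no loss in generality or in the constants. It also explains the factors $\sqrt n$ and $\sqrt{mn}$ in the logarithms as the price of locating the temperature to the required precision.

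\appendix
\section{Appendix - Generalization}\label{app:gen}

Here we state and prove the general theorem and then deduce Theorem~\ref{thm:pefll}. We write $\Hc$ for the space of models, $\A$ for a space that indexes the learning algorithms, and $\M(\cdot)$ for the probability measures on a space. Losses and algorithms are assumed jointly measurable, and logarithms are natural.

\paragraph{Two standard inequalities}
We recall the two tools we use, with their proofs. The first is \emph{Hoeffding's lemma}~\citep{hoeffding}: for a random variable $X\in[0,1]$ and $s\in\mathbb R$,
\begin{equation}\label{eq:hoeffding}
\E e^{s(\E X-X)}\leq e^{s^2/8}.
\end{equation}
Indeed, the logarithm of the left side vanishes at $s=0$ together with its derivative. Its second derivative is the variance of $X$ under an exponentially tilted law on $[0,1]$, hence at most $1/4$.

The second is the \emph{change of measure inequality}~\citep{dv}: for probability measures $\mu,\nu$ and a bounded function $\varphi$,
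\begin{equation}\label{eq:com}
\log\E_\mu e^{\varphi}\geq\E_\nu\varphi-\KL(\nu\|\mu).
\end{equation}
This is trivial if the Kullback--Leibler divergence is infinite. Otherwise, with $p=d\nu/d\mu$, Jensen's inequality gives $\log\E_\mu e^\varphi\geq\log\E_\nu[e^\varphi/p]\geq\E_\nu[\varphi-\log p]$. We also use that $\KL$ is additive over product measures.

\begin{theorem}\label{thm:general}
Fix a meta-prior $\Pc\in\M(\A)$ and a prior $P\in\M(\Hc)$. Let the loss take values in $[0,M]$ and let $\delta\in(0,1)$. With probability at least $1-\delta$ over the training clients, every $\Q\in\M(\A)$ satisfies
\begin{equation*}
\er(\Q)\leq\her(\Q)
+M\sqrt{\frac{\KL(\Q\|\Pc)+\log\frac{4\sqrt n}\delta}{2n}}
+M\E_{A\sim\Q}\sqrt{\frac{\sum_{i=1}^n\KL(A(S_i)\|P)+\log\frac{4\sqrt{mn}}\delta}{2mn}} .
\end{equation*}
\end{theorem}

Both square roots come from the following lemma.

\begin{lemma}\label{lem:main}
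Let $Z_1,\dots,Z_N$ be independent, $N\geq1$, and let $g_k(w,Z_k)\in[0,1]$ for $w$ in a measurable space $\W$. Put
\begin{equation*}
G(w)=\frac1N\sum_{k=1}^N\big(\E g_k(w,Z_k)-g_k(w,Z_k)\big).
\end{equation*}
Fix $\pi\in\M(\W)$ and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, every $\rho\in\M(\W)$ satisfies
\begin{equation*}
\E_{w\sim\rho}G(w)\leq\sqrt{\frac{\KL(\rho\|\pi)+\log\frac{2\sqrt N}{\varepsilon}}{2N}} .
\end{equation*}
\end{lemma}

\begin{proof}
Let $\varphi(w,t)=4NtG(w)-2Nt^2$ and $V=\E_{(w,t)\sim\pi\times U_{[0,1]}}e^{\varphi(w,t)}$. Independence and \eqref{eq:hoeffding} with $s=4t$ give $\E e^{\varphi(w,t)}\leq1$ for each fixed $(w,t)$, so $\E V\leq1$. By Markov's inequality, $V\leq1/\varepsilon$ with probability at least $1-\varepsilon$. Fix a sample for which this holds.

Given $\rho$, let $\gamma=\E_{w\sim\rho}G(w)\leq1$. We may assume $\gamma\geq0$. Choose an interval $I=[\gamma-a,\gamma+b]\subseteq[0,1]$ with $a,b\geq0$ and $a+b=1/\sqrt N$. Then
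\begin{equation*}
\KL(U_I\|U_{[0,1]})=\log\sqrt N,
\qquad
\E_{t\sim U_I}(t-\gamma)^2=\frac{a^3+b^3}{3(a+b)}\leq\frac{(a+b)^2}{3}=\frac1{3N}.
\end{equation*}
Inequality \eqref{eq:com} with $\mu=\pi\times U_{[0,1]}$ and $\nu=\rho\times U_I$ now yields
\begin{equation*}
\log\frac1\varepsilon+\KL(\rho\|\pi)+\log\sqrt N
\;\geq\;\E_\nu\varphi
\;=\;2N\gamma^2-2N\E_{t\sim U_I}(t-\gamma)^2
\;\geq\;2N\gamma^2-\frac23 .
\end{equation*}
The claim follows because $2/3<\log2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Dividing the loss by $M$, we may take $M=1$. Between the two quantities in \eqref{eq:risks} we insert
\begin{equation*}
\ter(A)=\frac1n\sum_{i=1}^n\E_{z\sim D_i}\ell(z,A(S_i)),
\qquad \ter(\Q)=\E_{A\sim\Q}\ter(A).
\end{equation*}

\noindent\textbf{Part I}\quad
Condition on $D_1,\dots,D_n$, so that the $N=mn$ examples $z^i_j$ are independent. Apply Lemma~\ref{lem:main} with $\W=\Hc^n$, $\pi=P\times\dots\times P$, $\varepsilon=\delta/2$ and $g_{ij}((f_1,\dots,f_n),z)=\ell(z,f_i)$. Its conclusion covers all posteriors, in particular $\rho=A(S_1)\times\dots\times A(S_n)$ for every $A\in\A$. For this choice, $\E_\rho G=\ter(A)-\her(A)$. Hence, with probability at least $1-\delta/2$, conditionally and therefore also unconditionally,
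\begin{equation}\label{eq:within}
\ter(A)-\her(A)\leq\sqrt{\frac{\sum_{i=1}^n\KL(A(S_i)\|P)+\log\frac{4\sqrt{mn}}\delta}{2mn}}
\qquad\text{for all }A\in\A.
\end{equation}

\noindent\textbf{Part II}\quad
Apply Lemma~\ref{lem:main} to the $N=n$ independent clients $Z_i=(D_i,S_i)$, with $\W=\A$, $\pi=\Pc$, $\varepsilon=\delta/2$ and $g_i(A,(D,S))=\E_{z\sim D}\ell(z,A(S))$. Here $G(A)=\er(A)-\ter(A)$. Hence, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:across}
\er(\Q)-\ter(\Q)\leq\sqrt{\frac{\KL(\Q\|\Pc)+\log\frac{4\sqrt n}\delta}{2n}}
\qquad\text{for all }\Q\in\M(\A).
\end{equation}

\noindent\textbf{Combination}\quad
With probability at least $1-\delta$ both statements hold. Average \eqref{eq:within} over $A\sim\Q$ and add \eqref{eq:across}.
\end{proof}

\paragraph{Discussion}
The interval $I$ depends on the unknown gap $\gamma$. This is legitimate because the event $V\leq1/\varepsilon$ involves neither $\rho$ nor $I$. Moreover, the proof of the lemma uses only that $G\leq1$ and $\E e^{4NtG(w)}\leq e^{2Nt^2}$ for some real $N\geq1$. If the clients have different sample sizes $m_i$ and each example of client $i$ has weight $1/(nm_i)$, then \eqref{eq:hoeffding} gives this condition with $N=n^2/\sum_i m_i^{-1}$. So \eqref{eq:within} holds with this $N$ in place of $mn$, by the same proof. In that setting the exponential moment underlying Maurer's estimate has no uniform bound~\citep{unbalanced}.

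\paragraph{Proof of Theorem~\ref{thm:pefll}}
Take for $\A$ the space of network weights $\bar\eta$, which indexes the algorithms $A_{\bar\eta}$. Choose $\Pc=\Nc(0,\alpha_h\Id)\times\Nc(0,\alpha_v\Id)$ and $P=\Nc(0,\alpha_\theta\Id)$. From $\KL(\Nc(u,\alpha\Id)\|\Nc(0,\alpha\Id))=\|u\|^2/(2\alpha)$ we obtain
\begin{equation*}
\KL(\Q_\eta\|\Pc)=\frac{\|\eta_h\|^2}{2\alpha_h}+\frac{\|\eta_v\|^2}{2\alpha_v},
\qquad
\KL(A_{\bar\eta}(S_i)\|P)=\frac{\|\theta(S_i,\bar\eta)\|^2}{2\alpha_\theta}.
\end{equation*}
Theorem~\ref{thm:general} with $M=1$ and $\Q=\Q_\eta$ is then the claimed inequality. \qed

\end{document}
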